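# A Factor Two Description of the Single Product Discrete Lot-Sizing Polytope with Changeover Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single product scheduling problem with changeover costs, constant capacity, a discrete production policy and $n$ unit demands. Sastry (1991) gave conditions under which his skip inequalities define facets, and asked whether these inequalities describe the convex hull. We strengthen them to a class that implies *every* facet other than the variable upper bounds, once the setup and changeover coefficients of the facet are multiplied by $2-1/n$. For nonnegative costs and $n\ge2$, the worst-case integrality ratio of this class is exactly $2-2/n$. For the skip inequalities themselves the ratio is at most $1+e$, and it is exactly $2-2/n$ when production costs are nonincreasing over time. If the sum of production and setup costs is also nonincreasing, the partition inequalities alone close the gap. This proves a conjecture of Sastry.

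---

A machine that is switched to a new product usually incurs a changeover cost, and then a setup cost in every period in which it is kept ready for that product. Linear programming relaxations capture these costs poorly, since a small fraction of one changeover can support production over the whole horizon. Cutting plane methods address this by adding inequalities derived from the single product problem.

The usual evidence for the strength of such inequalities is that they define facets. The main theorem of Sastry (1991) is of this kind. However, such a theorem does not limit the importance of the facets that a class misses. Sastry left open whether his skip inequalities describe the convex hull, and for which costs they guarantee integer solutions. For the costs used in his experiments, he conjectured that the smaller class of partition inequalities is enough.

We prove an approximate converse to the facet theorem: all facets follow from the skip inequalities up to a constant factor, and from a stronger class, the span inequalities, up to a factor below two. The table gives the resulting worst-case ratios of the integer optimum to the linear programming bound, for nonnegative costs and $n\ge2$ demands. Here $h_t$ and $s_t$ are the production and setup costs in period $t$.

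| Inequalities | Arbitrary costs | $h$ nonincreasing | $h$ and $h+s$ nonincreasing |
|---|---|---|---|
| Partition | at least $n$ | at least $n$ | $1$ |
| Skip | between $2-2/n$ and $1+e$ | exactly $2-2/n$ | $1$ |
| Span | exactly $2-2/n$ | exactly $2-2/n$ | $1$ |

Section 1 reviews earlier work and Section 2 states the model. Section 3 describes the inequalities, Section 4 compares them with the facets, and Section 5 proves the conjecture.

## 1. Literature

Magnanti and Vachani (1990) developed facets and a cutting plane method for this model. Sastry (1991) generalized their facets to the partition and skip inequalities; see also Magnanti and Sastry (2002). We use the definitions of the 1991 paper. Wolsey (1989) and van Hoesel, Wagelmans and Wolsey (1994) studied the uncapacitated problem, where production is already bounded by a setup variable followed by a string of changeover variables.

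The single product problem is polynomially solvable, and exact formulations with additional variables are known (Eppen and Martin (1987), van Hoesel and Kolen (1994)). Our concern is the quality of explicit inequalities in the original variables. For the version without separate setup variables, van Eijl (1996) studied several classes of facets, and van Eijl and van Hoesel (1997) gave a partial description that solves the problem under Wagner-Whitin costs. Our Theorem 3 is a counterpart of their result for a machine that can stay set up while idle.

Our methods come from work on covering problems. Goemans (1995) compared classes of inequalities by their worst-case strength. Carr, Fleischer, Leung and Phillips (2000) obtained a factor of two from knapsack cover inequalities, and our examples embed standard knapsack examples in a schedule. Carnes and Shmoys (2015) obtained a factor of two for capacitated lot-sizing without changeovers by a primal-dual method. Theirs is the closest precedent for Section 4. We also use the submodular cover inequalities of Wolsey (1982) and the reverse deletion step surveyed by Williamson (2002). The additional difficulty here is that fixed costs attach to overlapping intervals of periods, while the inequalities must be written in the setup and changeover variables. We know of no earlier constant bound on the gap of the skip inequalities for general costs.

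## 2. Problem Formulation

The horizon has $T$ periods and capacity is one unit per period. As in Sastry (1991), unit demands occur in periods $2\le t_1<\dots<t_n=T$. Let $D(i)$ be the number of demands up to period $i$. We write $[a,b]$ for $\{a,\dots,b\}$, $w(X)$ for $\sum_{t\in X}w_t$, and $x^+$ for $\max\{x,0\}$.

The production, setup and changeover variables are $w_t$, $y_t$ and $z_t$, with $y_0=0$. Holding costs are included in $h$. The problem is to minimize $hw+sy+Kz$ subject to

$$w([1,i])\ge D(i)\ \text{ for all } i,\qquad w([1,T])=n, \tag{1}$$

$$w_t\le y_t,\qquad z_t\ge y_t-y_{t-1}\quad\text{for all } t, \tag{2}$$

$$0\le w_t,\,y_t,\,z_t\le1\quad\text{for all } t, \tag{3}$$

with all variables integer. A *schedule* is an integer solution. Let $C$ be the convex hull of the schedules and $v(IP)$ the optimal cost.

## 3. Valid Inequalities

All the inequalities below rest on one argument. We assume that the periods in some set $S$ produce, and ask how much of the remaining demand the machine can meet each time it is turned on. We need the following terms.

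**Run.** A run is a nonempty interval $I=[a,b]$ of periods. Its cost is $f(I)=K_a+s(I)$. We put $f(\emptyset)=0$.

**Rank.** The rank $r(X)$ is the largest number of demands that can be met on time by distinct periods of $X$. It is the rank function of a transversal matroid (Edmonds and Fulkerson (1965)), and so is nondecreasing and submodular. The bases are the feasible sets of production periods. By Hall's theorem,
$$n-r(X)=\max_{0\le i\le T}\Delta_X(i),\qquad\text{where }\ \Delta_X(i)=D(i)-|X\cap[1,i]|.$$
Let $\varphi(X)$ be the smallest $i$ attaining this maximum. It is either $0$ or a demand period.

**Span.** A set $X$ spans a period $t$ if $r(X\cup\{t\})=r(X)$. It spans a set if it spans each of its periods.

We write $r_S(X)=r(S\cup X)-r(S)$ and
$$u_S(t)=n-r(S)-\max_{0\le i<t}\Delta_S(i),\qquad 1\le t\le T+1.$$
The function $u_S$ is nonincreasing and falls by at most one per period. It is positive for $t\le\varphi(S)$ and zero afterwards.

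**Lemma 1.** *Let $S$ and $X$ be disjoint.*

*(a) $r_S(X)=\min_{1\le t\le T+1}\{|X\cap[1,t-1]|+u_S(t)\}$. In particular, $S$ spans a period $t\notin S$ if and only if $t>\varphi(S)$.*

*(b) If some period later than all of $X$ is not spanned by $S\cup X$, then $r_S(X)=|X|$ and $\varphi(S\cup X)=\varphi(S)$.*

**Proof.** (a) Since $|X\cap[1,i]|$ is nondecreasing in $i$,
$$\max_i\Delta_{S\cup X}(i)=\max_i\Big\{\max_{i'\le i}\Delta_S(i')-|X\cap[1,i]|\Big\}.$$
Subtract this from $n-r(S)$ and put $t=i+1$.

(b) Let $t$ be the period. By (a), every maximizer of $\Delta_{S\cup X}$ is at least $t$. We have $\Delta_S(i)\le\Delta_{S\cup X}(i)+|X|$, with equality for $i\ge t$. Hence the two functions have the same maximizers, and their maxima differ by $|X|$. □

Next we split a fractional solution into runs, ending first the runs that started first.

**Lemma 2.** *For every solution of (1)–(3) there are weights $x_I\ge0$ on the runs with the following property. For $0\le\sigma\le t$, the runs that contain period $t$ and start after $\sigma$ have total weight $\min\{y_t,\,z([\sigma+1,t])\}$. For a schedule the weights are integers.*

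**Proof.** Let $\zeta_t=z([1,t])$. Consider the real intervals $J_t=(\zeta_t-y_t,\zeta_t]$, with $J_0=(0,0]$. By (2) and (3), both endpoints are nondecreasing in $t$. Hence for every real $\theta$ the set $\{t:\theta\in J_t\}$ is empty or a run. Let $x_I$ be the measure of the set of $\theta$ for which it equals $I$.

The runs that contain $t$ and start after $\sigma$ correspond to $J_t\setminus J_\sigma=J_t\cap(\zeta_\sigma,\infty)$, which has the stated length. For a schedule all endpoints are integers. □

From now on $x$ denotes the weights just constructed. Taking $\sigma=0$ and $\sigma=t-1$, we see that the runs containing $t$ have weight $y_t$, and those starting at $t$ have weight at most $z_t$. Therefore
$$sy+Kz\ \ge\ \sum_Ix_If(I)\qquad\text{for all } s \text{ and all } K\ge0. \tag{4}$$

### 3.1 Partition and Skip Inequalities

We recall Sastry's inequalities. Our $W$ stands for his $W\cup WZ$, and our $Y$ for his $Y\cup YZ$.

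Choose $q\le n$, partition $[1,t_q]$ into sets $S,W,Y,Z$, and let $U=Y\cup Z$. The periods of $S$ are *skipped*. A *skip inequality* has the form
$$w(W)+y(Y)+\sum_i c_iz_i\ \ge\ q-|S|, \tag{SI}$$
where the integers $c_i\ge0$ satisfy two conditions.

**Block Condition.** *The set $U$ is covered by disjoint intervals called blocks. A block contains no skipped period, starts in $Y$ and ends in $Z$. We have $c_i\ge1$ exactly when $i$ lies in a block and is not its first period.*

**Skip Condition.** *Let $i\le i^*$ lie in one block, with $i^*\in Z$, and let $i''$ be the first period of $U\cap[i,i^*]$. Then*
$$c_i+|Y\cap[i,i^*]|\ \ge\ \min\{u(i''),\,|U\cap[i,i^*]|\},$$
*where $u(t)=q-|S|-\max_{0\le i<t}\Delta_S(i)$.*

The *partition inequalities* (PI) are those with $S=\emptyset$.

### 3.2 Span Inequalities

Partition $[1,T]$ into sets $S,W,Y,Z$, and again let $U=Y\cup Z$. For each $t\in Z$ choose a period $\sigma(t)\le t$ that satisfies the following condition.

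**Span Condition.** *The set $S\cup(U\cap[\sigma(t),t-1])$ spans $t$.*

The corresponding *span inequality* is
$$w(W)+y(Y)+\sum_{t\in Z}z([\sigma(t)+1,t])\ \ge\ n-r(S). \tag{SP}$$
The idea is that period $t$ adds nothing if the machine has been on since $\sigma(t)$. If it was turned on later, a changeover variable accounts for $t$.

For example, let the demands occur in periods 4, 5 and 6. Taking $S=\{3\}$, $Y=\{1,2\}$, $Z=\{4\}$ and $\sigma(4)=1$ gives
$$y_1+y_2+(z_2+z_3+z_4)+w_5+w_6\ge2.$$
Here a skipped period carries a changeover term, which (SI) does not allow.

**Proposition 1.** *A solution of (1)–(3) satisfies all span inequalities if and only if*
$$w(W)+\sum_Ix_I\,r_S(U\cap I)\ \ge\ n-r(S) \tag{5}$$
*for every partition $S,W,U$ of $[1,T]$. The span inequalities are valid for $C$.*

**Proof.** Fix $S,W,U$. For $t\in U$ let $\sigma^*(t)$ be the largest choice that satisfies the span condition, or $0$ if there is none.

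Let $I=[a,b]$ and $t\in U\cap I$. Then $\sigma^*(t)<a$ exactly when $S\cup(U\cap[a,t-1])$ does not span $t$. Adding the periods of $U\cap I$ to $S$ from left to right, we see that exactly $r_S(U\cap I)$ of them have this property. By Lemma 2,
$$\sum_{t\in U}\min\{y_t,\,z([\sigma^*(t)+1,t])\}=\sum_Ix_I\,r_S(U\cap I).$$
A term with $\sigma^*(t)=0$ equals $y_t$. So the left side is the least value of the $y$ and $z$ terms of (SP) over all choices of $Y$, $Z$ and $\sigma$. This proves the first statement.

In a schedule, the set $B$ of production periods is covered by runs with $x_I\ge1$. Since $r_S$ is nondecreasing and subadditive,
$$n-r(S)=r_S(B)\le|B\cap W|+\sum_Ix_Ir_S(U\cap I).$$
This is (5). □

### 3.3 Comparing the Classes

Let $Q(PI)$, $Q(SI)$ and $Q(SP)$ be the polytopes defined by (1)–(3) and all inequalities of the respective class, whether or not they define facets. Let $v(PI)$, $v(SI)$ and $v(SP)$ be the minimum costs over these polytopes.

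**Proposition 2.** $C\subseteq Q(SP)\subseteq Q(SI)\subseteq Q(PI)$.

**Proof.** Only the middle inclusion remains. Take a skip inequality with right side $R=q-|S|$, which we may assume is positive. The function $\Delta_S$ rises by at most one per period, so there is a first period $p\le t_q$ with $\Delta_S(p)=R$, and $\Delta_S<R$ before it. Put
$$S'=S\cup[p+1,T],\qquad W'=W\cap[1,p],\qquad U'=U\cap[1,p].$$
Then $n-r(S')=R$, and $u_{S'}=u$ on $[1,p]$. We claim that
$$c_a+|Y\cap[a,b]|\ge r_{S'}(U'\cap[a,b])\quad\text{for every run }[a,b].$$
We use induction on $b$, starting from the empty interval. The step is immediate if $b>p$ or $b\notin Z$.

Otherwise, let $i$ be the later of $a$ and the first period of the block containing $b$. The skip condition and Lemma 1(a) give
$$c_i+|Y\cap[i,b]|\ge r_{S'}(U'\cap[i,b]).$$
If $i=a$, this is the claim. If $i>a$, then $c_i=0$, and we add the claim for $[a,i-1]$ and use subadditivity.

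By (4) and the claim, the left side of (SI) is at least the left side of (5) for $S',W',U'$. □

In the other direction, the skip inequalities imply a weakened form of (5). Let $S,W,U$ partition $[1,T]$, with $r(S)<n$. Cover $U\cap[1,\varphi(S)]$ by disjoint intervals contained in $[1,\varphi(S)]\setminus S$, called *cells*. Give each period $i\in U$ of a cell an integer *cap* $\kappa(i)\ge u_S(i)$. We require $\kappa(i)\le\kappa(i')+1$ whenever $i'$ is the next period of $U$ in the same cell.

For a run $I$ and a cell $E$, let
$$\rho(I,E)=\min\{\kappa(i),\,|U\cap I\cap E|\},$$
where $i$ is the first period of $U\cap I\cap E$. If this set is empty, let $\rho(I,E)=0$.

**Lemma 3.** *Every point of $Q(SI)$ satisfies*
$$w(W)+\sum_Ix_I\sum_E\rho(I,E)\ \ge\ n-r(S). \tag{6}$$
*If $S\cap[1,\varphi(S)]=\emptyset$, so does every point of $Q(PI)$.*

**Proof.** Write $\varphi(S)=t_q$ and discard all later periods from $S$, $W$ and $U$. The right side of (6) then equals $q-|S|$.

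For $t\in U\cap E$, let $\sigma(t)$ be the last $i\in U\cap E$ with $i\le t$ and $|U\cap[i,t]|>\kappa(i)$, or $0$ if there is none. Since $\kappa(t)\ge1$, we have $\sigma(t)<t$. The difference $|U\cap[i,t]|-\kappa(i)$ is nonincreasing as $i$ runs through $U\cap E\cap[1,t]$. Hence, for such $i$,
$$\sigma(t)<i\iff|U\cap[i,t]|\le\kappa(i). \tag{7}$$

Put $t\in U$ in $Z$ if $z([\sigma(t)+1,t])<y_t$, which forces $\sigma(t)\ge1$. Put it in $Y$ otherwise. Let $c_i=|\{t\in Z:\sigma(t)<i\le t\}|$. By Lemma 2 and (7),
$$y(Y)+\sum_ic_iz_i=\sum_Ix_I\sum_E\rho(I,E).$$

Take each maximal interval on which $c_i\ge1$, and extend it by one period to the left. We use these intervals as blocks. They are disjoint, cover $Z$ and end in $Z$. Each lies in one cell, because $c_i\ge1$ implies that $i-1$ and $i$ share a cell. The first period of a block is $\sigma(t)$ for some $t\in Z$ and has coefficient zero, so it belongs to $Y$.

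Move the periods of $Y$ outside the blocks to $W$. Since $w\le y$, this does not increase the left side, and the block condition now holds.

Finally, take $i$, $i^*$ and $i''$ as in the skip condition. Consider the first $\min\{\kappa(i''),|U\cap[i,i^*]|\}$ periods $t$ of $U\cap[i,i^*]$. By (7) each has $\sigma(t)<i''$. Since $\sigma(t)\in U\cup\{0\}$, in fact $\sigma(t)<i$. So each of these periods lies in $Y$ or is counted in $c_i$. As $\kappa(i'')\ge u(i'')$, the skip condition holds, and the resulting skip inequality gives (6). □

## 4. Facets

We treat the coefficients of a facet as costs. We then construct a schedule together with a combination of inequalities that nearly pays for it. We first determine which costs can arise.

Call a valid inequality *regular* if, for every $t$, it is tight at some schedule with $y_t=0$ and at some schedule with $z_t=0$. Since $t_1\ge2$, producing in the first $n$ periods other than $t$ gives a schedule with $y_t=z_t=0$. So the bounds $y_t\le1$ and $z_t\le1$ define proper faces. It follows that every facet inequality is regular, unless it defines the same facet as one of these bounds. Every equation valid for $C$ also gives two regular inequalities.

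**Lemma 4.** *If $\alpha w+\beta y+\gamma z\ge\delta$ is regular, then $\gamma\ge0$, and $\gamma_a+\beta([a,b])\ge0$ for every run $[a,b]$.*

**Proof.** Raising $z_t$ from 0 to 1 in a tight schedule shows that $\gamma_t\ge0$. The least value of $\beta y+\gamma z$ for a given set $H$ of setup periods is therefore
$$\psi(H)=\beta(H)+\sum_{t\in H,\ t-1\notin H}\gamma_t.$$
This is a modular function plus a directed cut function, so it is submodular.

Suppose that $I=[a,b]$ is a minimal run with $\psi(I)<0$. Take a tight schedule with $y_a=0$, and let $H$ be its set of setup periods. The maximal intervals of $H\cap I$ are proper subintervals of $I$, so $\psi(H\cap I)\ge0$. Hence
$$\psi(H\cup I)\le\psi(H)+\psi(I)-\psi(H\cap I)<\psi(H).$$
Setting up the machine on $H\cup I$ then gives a schedule that violates the inequality. □

Accordingly, we call costs *admissible* if $h\ge0$, $K\ge0$ and $f(I)\ge0$ for all runs. Nonnegative costs are admissible. Sections 4.1 and 4.2 assume admissible costs.

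### 4.1 Combining the Inequalities

We proceed in stages. At stage $j$ we have a set $A_j$ of *active* periods and a set $O_j$, the union of the runs *opened* so far. Both are empty at stage 1. Put
$$S_j=A_j\cap O_j,\qquad U_j=A_j\setminus O_j,\qquad W_j=[1,T]\setminus A_j,\qquad R_j=n-r(S_j).$$
We stop if $R_j=0$. Otherwise we define a set function $g_j$ by one of three rules, using the same rule at all stages. We omit the index $j$ in stating them.

**Rule 1.** Let $g(X)=r_S(X\cap U)$.

**Rule 2** (used only when $h$ is nonincreasing). The cells are the maximal intervals of $U\cap[1,\varphi(S)]$. Let $g(X)=\sum_Er_S(X\cap E)$.

**Rule 3.** For $\xi\in[0,1)$ and $t\le\varphi(S)$, let $\kappa^\xi(t)$ be the smallest number $e^{m+\xi}$, with $m$ an integer, that is at least $u_S(t)$. The cells are the maximal intervals of $[1,\varphi(S)]\setminus O$ on which $\kappa^\xi$ has a constant value $\kappa^\xi_E$. Let
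$$g(X)=\int_0^1\sum_E\min\{\lfloor\kappa^\xi_E\rfloor,\,|X\cap U\cap E|\}\,d\xi .$$

Under each rule $g_j$ is nondecreasing and submodular, and $0\le g_j(X)\le|X\cap U_j|$. Also $g_j(\{t\})=1$ if $t\in U_j$ and $t\le\varphi(S_j)$.

Let $Q=Q(SP)$ under Rule 1 and $Q=Q(SI)$ under Rules 2 and 3. Every point of $Q$ satisfies
$$w(W_j)+\sum_Ix_Ig_j(I)\ge R_j. \tag{8}$$
For Rule 1 this is (5). For Rule 3 it is the average of (6) over $\xi$. For Rule 2 it is (6) with caps $u_S$. Indeed, $u_S$ falls by at most one per period, so Lemma 1(a) gives $r_S(X)=\min\{u_S(i),|X|\}$ for an interval $X\subseteq U$ starting at $i$.

We choose the largest multiplier $\mu_j\ge0$ such that
$$\sum_{i\le j}\mu_i\le h_t\quad\text{for } t\in W_j,\qquad\qquad\sum_{i\le j}\mu_ig_i(I)\le f(I)\quad\text{for all runs } I. \tag{9}$$
The multiplier is finite. This is clear if $W_j\ne\emptyset$. Otherwise, since $R_j>0$, some $t\le\varphi(S_j)$ lies outside $S_j$, and $g_j(\{t\})=1$.

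If a constraint of the first kind is tight, we activate the latest such period $t$. Otherwise some run with $g_j(I)>0$ is tight, and it is not contained in $O_j$. Among the tight runs not contained in $O_j$, we open one that is minimal under inclusion.

The process stops after at most $2T$ steps. An opened run stays tight, because all later functions $g_j$ vanish on it. An active period $t$ satisfies $h_t=\sum_{j:\,t\in W_j}\mu_j$. If $h$ is nonincreasing, each $A_j$ is a final segment of $[1,T]$.

By (4), (8) and (9),
$$hw+sy+Kz\ \ge\ \sum_j\mu_jR_j\qquad\text{for all }(w,y,z)\in Q. \tag{10}$$

The next lemma will allow us to use blocks that contain no skipped period.

**Lemma 5.** *If a run $I$ is opened at some stage and $I\not\subseteq O_j$, then $I\setminus O_j$ is an interval.*

**Proof.** The run $I=[a,b]$ is opened at the end of a stage $j'\ge j$. Suppose that a period of $O_j$ lies between two periods of $I\setminus O_j$. It belongs to a run $J=[a',b']$ opened before stage $j$, and $a<a'\le b'<b$.

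The runs $I'=[a,b']$ and $I''=[a',b]$ have union $I$ and intersection $J$. The function $\bar g=\sum_{i\le j'}\mu_ig_i$ is submodular, so
$$f(I')+f(I'')=f(I)+f(J)=\bar g(I)+\bar g(J)\le\bar g(I')+\bar g(I'').$$
Thus $I'$ and $I''$ are both tight at stage $j'$. One of them is not contained in $O_{j'}$, which contradicts the minimality of $I$. □

### 4.2 Constructing a Schedule

Call a family of runs with union $F$ *adequate* if $F\cap A_j$ spans $S_j$ at every stage $j$, including the final one. The family of all opened runs is adequate. We examine its runs in the reverse of the order in which they were opened, and delete a run whenever the remaining family is adequate.

Let $F$ now be the union of the runs kept. For a kept run $I$, let $F_I$ be the union of the other kept runs.

**Lemma 6.** *Each kept run $I$ contains a period $\tau(I)\notin F_I$ with the following property: if $I\not\subseteq O_j$, then $S_j\cup(F_I\cap A_j)$ does not span $\tau(I)$.*

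**Proof.** Let $F'$ be the union of the other runs present when $I$ was examined. It contains $F_I$ and all runs opened before $I$. Since $I$ was kept, there is a stage $j'$ at which $(F'\cup I)\cap A_{j'}$ spans $S_{j'}$ but $F'\cap A_{j'}$ does not. Hence $F'\cap A_{j'}$ fails to span some $\tau(I)\in I\cap A_{j'}$. In particular $\tau(I)\notin F'$.

If $I\not\subseteq O_j$, then $O_j\subseteq F'$. So $S_i\subseteq F'\cap A_i$ for all $i\le j$, and therefore $j'>j$. It follows that $S_j\cup(F_I\cap A_j)\subseteq F'\cap A_{j'}$. □

No kept run contains another, so we can number them $I_1,I_2,\dots$ with both endpoints increasing. Put $I_0=\emptyset$ and $P_i=I_i\setminus I_{i-1}$. The sets $P_i$ partition $F$.

We set up the machine on $F$, with a changeover at the start of each $I_i$ that is disjoint from $I_{i-1}$. To choose the production periods, we extend a maximal independent subset of $F\cap A_1$ to one of $F\cap A_2$, and so on. By adequacy at the final stage, this ends with a basis $B$. Let $(\bar w,\bar y,\bar z)$ be the resulting schedule, and define
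$$G_j=r_{S_j}(F\cap U_j),\qquad\Gamma_j=\sum_ig_j(P_i).$$

**Lemma 7.** $\ h\bar w=\sum_j\mu_j(R_j-G_j)\ $ *and* $\ s\bar y+K\bar z\le\sum_j\mu_j\Gamma_j$.

**Proof.** All periods of $B$ become active, so $h\bar w=\sum_j\mu_j|B\cap W_j|$. By the choice of $B$ and adequacy,
$$|B\cap W_j|=n-r(F\cap A_j)=n-r(S_j\cup(F\cap U_j))=R_j-G_j.$$

Each $I_i$ is tight, and each $I_i\cap I_{i-1}$ is a run or is empty. By (9),
$$s\bar y+K\bar z=\sum_i\big[f(I_i)-f(I_i\cap I_{i-1})\big]\le\sum_j\mu_j\sum_i\big[g_j(I_i)-g_j(I_i\cap I_{i-1})\big].$$
By subadditivity, the last bracket is at most $g_j(P_i)$. □

**Lemma 8.** *Under Rules 1 and 2,*
$$\Gamma_j\le(2G_j-1)^+\qquad\text{and}\qquad\Gamma_j\le G_j+(R_j-2)^+.$$
*Under Rule 3, $\Gamma_j\le(1+e)G_j$.*

**Proof.** We omit the index $j$ and assume that $\Gamma>0$. Let $k$ be the last index with $g(P_k)>0$, and put $X=U\cap(P_1\cup\dots\cup P_{k-1})$.

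Since $P_k$ meets $U$, we have $I_k\not\subseteq O$. The period $\tau(I_k)$ lies in none of $I_1,\dots,I_{k-1}$, so it is later than all of $X$. By Lemma 6 it is not spanned by $S\cup X$. Lemma 1(b) and the bound $g(P_i)\le|P_i\cap U|$ give
$$r_S(X)=|X|,\qquad\varphi(S\cup X)=\varphi(S),\qquad\Gamma\le|X|+g(P_k). \tag{11}$$

1) *Rule 1.* Since $g(P_k)>0$, some $t\in P_k\cap U$ satisfies $t\le\varphi(S)$. By (11), $S\cup X$ does not span $t$, so $|X|\le G-1$. Also $g(P_k)\le G$. Hence $\Gamma\le2G-1$.

If $g(P_i)=0$ for all $i<k$, then $\Gamma\le G$. Otherwise take $i<k$ with $g(P_i)>0$. By Lemma 6, $S\cup(P_k\cap U)$ does not span $\tau(I_i)$, so its rank is less than $n$. Thus $g(P_k)\le R-1$ and $\Gamma\le G+R-2$.

2) *Rule 2.* The set $A$ is a final segment. By Lemma 5, each set $I_i\cap U\cap[1,\varphi(S)]$ is empty or an interval, so it meets at most one cell. Periods after $\varphi(S)$ are spanned by $S$. Therefore $g(P_i)=r_S(P_i\cap U)$ for every $i$, and the argument for Rule 1 applies.

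3) *Rule 3.* Fix $\xi$. Since $I_k\setminus O$ is an interval and $\kappa^\xi$ is nonincreasing, the cells that meet $I_k$ have distinct values $\kappa^\xi_E$. For $t\le\varphi(S)$, the cells that meet $I_k\cap[t,T]$ therefore contribute at most
$$\kappa^\xi(t)\,(1+e^{-1}+e^{-2}+\cdots)=\kappa^\xi(t)\,\frac{e}{e-1}$$
to the integrand of $g(P_k)$. The other cells contribute at most $|P_k\cap U\cap[1,t-1]|$.

When $\xi$ is uniform on $[0,1)$, so is $\ln(\kappa^\xi(t)/u_S(t))$. Hence $\kappa^\xi(t)$ has mean $(e-1)u_S(t)$, and
$$g(P_k)\le|P_k\cap U\cap[1,t-1]|+e\,u_S(t).$$
This also holds for $t>\varphi(S)$, since no cell then meets $[t,T]$. By Lemma 1(a), $g(P_k)\le e\,r_S(P_k\cap U)\le eG$. Finally, (11) gives $|X|\le G$, and so $\Gamma\le(1+e)G$. □

### 4.3 The Main Results

**Theorem 1.** *Let $(w,y,z)\in Q(SP)$ and $\lambda=2-1/n$, or let $(w,y,z)\in Q(SI)$ and $\lambda=1+e$.*

*(a) If $\alpha w+\beta y+\gamma z\ge\delta$ defines a facet of $C$ other than one defined by $y_t\le1$ or $z_t\le1$, then the given point satisfies*
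$$\alpha w+\lambda(\beta y+\gamma z)\ge\delta.$$

*(b) There is a point $(w,y',z')\in C$, with the same $w$, such that $y'\le\lambda y$ and $z'\le\lambda z$.*

*For facets with $\alpha_1\ge\dots\ge\alpha_T$, part (a) holds on $Q(SI)$ with $\lambda=2-1/n$.*

**Proof.** We use Rule 1 for $Q(SP)$, Rule 3 for $Q(SI)$, and Rule 2 for the last statement. Since $G_j\le n$, Lemma 8 gives $\Gamma_j\le\lambda G_j$ in each case. For admissible costs, Lemma 7 and (10) then give a schedule with
$$h\bar w+\frac1\lambda(s\bar y+K\bar z)\ \le\ \sum_j\mu_jR_j\ \le\ hw+sy+Kz. \tag{12}$$

Take any valid inequality whose coefficients satisfy the conclusion of Lemma 4. By adding a multiple of $w([1,T])=n$, we may assume that $\alpha\ge0$. The costs $(h,s,K)=(\alpha,\lambda\beta,\lambda\gamma)$ are admissible, and (12) gives
$$\delta\le\alpha\bar w+\beta\bar y+\gamma\bar z\le\alpha w+\lambda(\beta y+\gamma z).$$
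This proves (a).

In particular, $(w,\lambda y,\lambda z)$ satisfies every valid inequality with $\beta,\gamma\ge0$. These inequalities describe the polyhedron $C+(\{0\}\times\mathbb R_+^{2T})$, which proves (b). □

**Theorem 2.** *Let $n\ge2$ and let the costs be admissible, for instance nonnegative. Then*
$$v(IP)\le(2-2/n)\,v(SP)\qquad\text{and}\qquad v(IP)\le(1+e)\,v(SI).$$
*If $h$ is nonincreasing, then $v(IP)\le(2-2/n)\,v(SI)$. For every $n\ge2$, both bounds with factor $2-2/n$ are attained by an instance with nonnegative costs and $v(IP)>0$.*

**Proof.** The factor $1+e$ follows from (12). Under Rules 1 and 2, Lemmas 7 and 8 show that the schedule costs at most
$$\sum_j\mu_j(R_j-G_j+\Gamma_j)\le\sum_j\mu_j\max\{R_j,\,2R_j-2\}\le(2-2/n)\sum_j\mu_jR_j,$$
because $R_j\le n$. Now apply (10). Example 1 below attains the bounds. □

**Corollary 1.** *If $n\le2$, then $Q(SP)=C$. For every $n\ge3$ there is an instance in which neither $Q(SP)$ nor $Q(SI)$ equals $C$.*

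**Proof.** The polytope $C$ is described by (3) and regular inequalities. After adding multiples of $w([1,T])=n$, Lemma 4 shows that the coefficients of these inequalities are admissible costs. For such costs $v(SP)=v(IP)$, by (12) if $n=1$ and by Theorem 2 if $n=2$. So the inequalities hold on $Q(SP)$. The second statement follows from Example 1. □

### Examples

In both examples $n\ge2$, $h=0$, and the demands occur in the last $n$ periods. Thus $r(X)=\min\{n,|X|\}$.

**Example 1.** Let $T=n^2$ and $K_t=1$ for all $t$. Let $s_t=1$ if $n$ divides $t$, and $s_t=0$ otherwise. The periods with $s_t=0$ form $n$ runs $L_1,\dots,L_n$ of length $n-1$. A schedule needs either two changeovers, or one changeover and a setup of cost 1. Hence $v(IP)=2$.

Put $w_t=y_t=1/(n-1)$ on these runs and $z_t=1/(n-1)$ at their first periods. Set all other variables to zero. This point satisfies (1)–(3) and costs $n/(n-1)$. Its weights are $x_{L_i}=1/(n-1)$.

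We check (5). We may assume that $R=n-r(S)\ge1$, so that $|S|=n-R$. The left side of (5), multiplied by $n-1$, is at least
$$\sum_{i=1}^n\min\{R,\ n-1-|S\cap L_i|\}.$$
If $R=n$, this equals $(n-1)R$. If $R<n$, the $i$th term is $R$ unless $S\subseteq L_i$, in which case it is $R-1$. The sum is then at least $nR-1\ge(n-1)R$.

Thus the point lies in $Q(SP)\subseteq Q(SI)$, and both ratios equal $2-2/n$. The example also shows that no constant below 2 can replace $\lambda$ in Theorem 1(b).

**Example 2.** Let $T=2n$, $K_1=0$ and $K_t=1$ for $t>1$. Let $s_n=1$ and $s_t=0$ otherwise. Every schedule costs at least 1.

Put $w=y=1$ on $[1,n-1]$ and $w=y=1/n$ on $[n+1,2n]$, with $z_1=1$ and $z_{n+1}=1/n$. Set all other variables to zero. This point satisfies (1)–(3) and costs $1/n$.

By the proof of Proposition 2, the partition inequalities follow from (5) with $S=[t_q+1,T]$, whose right side is $q$. The periods of the first run contribute at least $\min\{q,n-1\}$. If $q=n$, those of the second contribute 1. Hence $v(PI)\le1/n$, so the partition inequalities alone give no constant ratio.

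## 5. Cost Structures with Integer Solutions

Sastry (1991, Section 6) used constant $K$ and $s$ together with $h_t=20(T-t)$. He noted that a subset of the partition inequalities guarantees integer optimal solutions when setup costs are small, and conjectured that the whole class does so in the remaining case. We prove this under weaker assumptions. In particular, the changeover costs may vary arbitrarily.

**Theorem 3.** *Suppose that $s,K\ge0$ and that both $h_t$ and $h_t+s_t$ are nonincreasing in $t$. Then $v(PI)=v(IP)$, so the linear program over $Q(PI)$ has an integer optimal solution.*

**Proof.** Adding a constant to $h$, we may assume that $h\ge0$.

1) *The lower bound.* At stage $j$ we keep two indices with $p_j\le\ell_j+1$, starting from $p_1=T+1$ and $\ell_1=T$. Let $q_j=D(\ell_j)$. We stop when $q_j=0$. For a run $I=[a,b]$ define
$$a_j=\max\{a,p_j\},\qquad d_j=D(a_j-1),\qquad k_j=d_j+b-a_j+1,$$
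$$g_j(I)=(\min\{k_j,q_j\}-d_j)^+.$$
Every point of $Q(PI)$ satisfies
$$w([1,p_j-1])+\sum_Ix_Ig_j(I)\ge q_j.$$
To see this, write $q=q_j$. If $p_j>t_q$, the inequality follows from (1). Otherwise apply Lemma 3 with $S=[t_q+1,T]$, the single cell $U=[p_j,t_q]$ and the caps $u_S(i)=q-D(i-1)$.

Choose the largest $\mu_j$ that satisfies (9) with $W_j=[1,p_j-1]$. It is finite, since $g_j([1,1])=1$ when $p_j=1$. Then take one of two steps, leaving the other index unchanged.

- If the constraint of period $p_j-1$ is tight, put $p_{j+1}=p_j-1$.
- Otherwise, since $h$ is nonincreasing, some run $I=[a,b]$ with $g_j(I)>0$ is tight. Take $b$ as large as possible for this $a$, and put $\ell_{j+1}=a_j-1$.

In the second step $d_j<q_j$, so $\ell_{j+1}<\ell_j$. Hence the process stops. As in (10), $v(PI)\ge\sum_j\mu_jq_j$. Moreover, every period $t\ge p_j$ satisfies
$$h_t=\sum_{i:\ t<p_i}\mu_i, \tag{13}$$
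where only stages $i<j$ occur in the sum.

We show by induction on $j$ that *demands $q_j+1,\dots,n$ can be met by production after period $\ell_j$, at total cost at most $\sum_i\mu_i(q_i-q_j)^+$.* At the final stage this proves the theorem.

The statement is trivial for $j=1$, and steps of the first kind do not change it. So suppose that stage $j$ ends with a step of the second kind, with run $I=[a,b]$. From now on $a_i,d_i,k_i$ refer to this run, for $i\le j+1$.

The numbers $a_i$, $d_i$ and $q_i$ are nonincreasing in $i$. The numbers $k_i$ are nondecreasing, because $t-D(t)$ is nondecreasing in $t$. Since $a_i\le\ell_i+1$, we have $d_i\le q_i$. Finally,
$$k_1\le n=q_1\qquad\text{and}\qquad k_{j+1}=k_j>d_j=d_{j+1}=q_{j+1}.$$

2) *Choosing the demands that $I$ serves.* Let $m\le j$ be the last stage with $k_m\le q_m$, so that $k_{m+1}>q_{m+1}$. We claim that $k_{m+1}\ge q_m$.

If stage $m$ ends with a step of the first kind, then $q_{m+1}=q_m$ and the claim holds. Otherwise $k_{m+1}=k_m$ and $d_{m+1}=d_m$. Suppose that $k_m<q_m$. From $k_m>q_{m+1}\ge d_m$ we get $b\ge a_m\ge p_m$. From $k_m<q_m$ we get $b<\ell_m$, so $b+1$ is a period. Let $M=\mu_1+\dots+\mu_m$.

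Removing $b$ from $I$ lowers $g_i$ by one if $b\ge p_i$ and $k_i\le q_i$, and leaves it unchanged otherwise. By (13), this removal lowers $\sum_{i\le j}\mu_ig_i(I)$ by $M-h_b$. Since $I$ is tight, $M-h_b\ge s_b$. Here we use (9) for $[a,b-1]$ if $a<b$, and $K_a\ge0$ if $a=b$.

Adding $b+1$ to $I$ raises $g_i$ by one at every stage $i\le m$ with $b+1\ge p_i$, because $k_i<q_i$ at these stages. The sum therefore rises by at least
$$M-h_{b+1}\ \ge\ h_b+s_b-h_{b+1}\ \ge\ s_{b+1}.$$
So $[a,b+1]$ is tight at stage $j$, contrary to the choice of $b$. This proves the claim.

With $k=q_m$, we now have
$$k_i\le k\le q_i\quad\text{for } i\le m,\qquad\qquad q_i\le k\le k_i\quad\text{for } m<i\le j+1. \tag{14}$$

3) *Extending the schedule.* Set up the machine on $I$. For $q_{j+1}<\nu\le k$, meet demand $\nu$ in period
$$\pi(\nu)=\min\{t_\nu,\ b-k+\nu\}.$$
These periods are distinct, and they are at most $b$ and at most $t_k\le\ell_m$. By the definitions of $d_i$ and $k_i$,
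$$\pi(\nu)\ge a_i\iff\nu>d_i+(k-k_i)^+. \tag{15}$$
Taking $i=j+1$ shows that every $\pi(\nu)$ is at least $a_{j+1}=\ell_{j+1}+1$. So these periods lie in $I$ and satisfy (13).

Let $N_i$ be the number of these periods that precede $p_i$, or equivalently $a_i$. By (14) and (15):

- if $i\le m$, then $g_i(I)=(k_i-d_i)^+$ and $N_i=k-g_i(I)-q_{j+1}$;
- if $m<i\le j$, then $g_i(I)=q_i-d_i$ and $N_i=d_i-q_{j+1}$.

Since $I$ is tight, the run and its production together cost
$$\sum_{i\le j}\mu_i\,(g_i(I)+N_i)=\sum_{i\le j}\mu_i\,(\min\{q_i,k\}-q_{j+1}).$$

By the induction hypothesis for stage $m$, demands $k+1,\dots,n$ can be met by production after $\ell_m$ at cost at most $\sum_{i\le j}\mu_i(q_i-k)^+$. The two sets of production periods are disjoint. We combine the two plans by taking the componentwise maximum of their variables. This preserves (2), and since $s,K\ge0$, the combined cost is at most the sum of the two costs. That sum is $\sum_{i\le j}\mu_i(q_i-q_{j+1})$, which completes the induction. □

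Example 2 shows that the assumption on $h+s$ cannot be dropped.

## 6. Conclusions

For the single product problem with constant capacity and discrete production, the span inequalities imply all facets other than the upper bounds after the setup and changeover coefficients are scaled by less than two. With nonnegative costs and $n\ge2$, their worst-case integrality ratio is exactly $2-2/n$. The skip inequalities do not describe the convex hull in general, but their ratio is bounded by a constant. Under the monotonicity assumptions of Theorem 3, the partition inequalities are already exact.

We have not determined the exact ratio of the skip inequalities for arbitrary production costs. Its supremum over all $n$ lies between $2$ and $1+e$. We have also not addressed efficient separation of the span inequalities, and our bounds do not cover several products that share a machine.
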